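# Conic Optimization Is Differentiable Almost Everywhere: Geometric Reduction for Arbitrary Cones

Claude

*Autonomous unpublished manuscript*

## Abstract

Backward passes for conic optimization layers are usually justified by four assumptions: nondegeneracy, strict complementarity, cone reducibility, and second-order sufficiency. The first three can fail at every parameter value, and classical theory then gives only Hölder continuity of the solution. We prove that Robinson's constraint qualification and second-order sufficiency already imply Fréchet differentiability at almost every parameter. This holds for every closed convex cone and every $C^2$ parameterization, including nonconvex problems. The derivative solves an equality-constrained quadratic program whose constraints and curvature correction come from the feasible set. For all standard cones, the linear system of dOPT returns this derivative even when it is singular. Neither remaining assumption can be dropped. In particular, a linear conic program with Slater points and uniform quadratic growth can have a nowhere differentiable solution. We also characterize exactly the maps that strongly convex conic layers can compute.

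## 1 Introduction

An optimization layer outputs the solution of a parameterized problem, and training it requires the derivative of that solution (Amos & Kolter, 2017; Agrawal et al., 2019). Yang et al. (2026) showed that, for convex conic programs, this derivative comes from an equality-constrained quadratic program (QP) built from local cone geometry. Their method, dOPT, assumes nondegeneracy, strict complementarity, $C^2$-cone reducibility, and the second-order sufficient condition (SOSC). They list weaker regularity, other cones, and nonconvex problems as future work.

Such assumptions are often defended as generic. Genericity theorems, however, perturb enough of the data to destroy degeneracy. A layer moves its data along a prescribed family, and one redundant constraint makes every member of that family degenerate. Under a constraint qualification and SOSC alone, the classical estimate is $\|z^*(\theta)-z^*(\theta_0)\|=O(\|\theta-\theta_0\|^{1/2})$, which is compatible with nowhere differentiability. Two questions therefore arise: does the derivative exist, and does a geometric reduction still compute it?

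Both answers are yes, outside a null set of the layer's own parameters. The main observation is that the squared displacement of the solution is bounded by the first-order Taylor remainder of a convex function. Alexandrov's theorem on *second* derivatives of convex functions then produces *first* derivatives of solutions.

**The contributions are:**

- An almost-everywhere differentiability and reduction theorem for arbitrary closed convex cones, without convexity of the problem (Theorem 4.1).
- Validity of the explicit dOPT system, almost everywhere and along curves, for every cone that decomposes into smooth pieces (Theorem 5.1).
- Counterexamples when either remaining assumption is removed, and an exact local description of strongly convex layers (Theorems 6.1 and 6.2).

## 2 Related Work

Classical sensitivity analysis obtains differentiable or Lipschitz solutions under nondegeneracy (Fiacco, 1983; Robinson, 1980). Without it, solutions need not be Lipschitz (Robinson, 1982). Bonnans & Shapiro (2000) develop Hölder estimates and, under further conditions, directional expansions. Ralph & Dempe (1995) obtain piecewise smooth solutions of nonlinear programs under a constant rank condition.

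Almost-everywhere differentiability is known when the solution map is Lipschitz, monotone (Mignot, 1976), or definable (van den Dries & Miller, 1996). Generic regularity is known under sufficiently rich perturbations (Alizadeh et al., 1997; Drusvyatskiy et al., 2016). To our knowledge, no earlier theorem covers an arbitrary cone with an arbitrary smooth parameterization of the constraints.

Implementations commonly treat singular backward systems by least squares (Agrawal et al., 2019; Bambade et al., 2024). Nonsmooth implicit differentiation assumes invertibility (Bolte et al., 2021), while Bolte et al. (2026) allow nonunique solutions but differentiate the optimal value. Theorem 5.1 concerns the solution and needs neither invertibility nor definable data.

We borrow three ideas. Passing from pointwise Lipschitz bounds to derivatives is Stepanov's argument. Differentiating along a distinguished subspace comes from the chain rules of Ambrosio & Dal Maso (1990) and Maleva & Preiss (2016). Differentiating one stratum at a time underlies conservative calculus (Bolte & Pauwels, 2021).

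## 3 Preliminaries

Consider

$$
\min_{z\in\mathbb R^n} f(z,\theta)\quad\text{s.t.}\quad G(z,\theta)\in\mathcal K. \tag{P1}
$$

Here $\theta$ ranges over an open set $\Theta\subset\mathbb R^s$, the functions $f,G$ are $C^2$, and $\mathcal K\subset\mathbb R^m$ is a closed convex cone. Equality constraints correspond to a factor $\{0\}$ of $\mathcal K$. We write $u=(z,\theta)$, and derivatives without subscripts are taken in $u$.

The problem is *convex* if $f$ and every $-\langle\mu,G\rangle$ with $\mu\in\mathcal K^*$ are convex in $z$. It is *strongly convex* if, in addition, $f$ is strongly convex in $z$, locally uniformly in $\theta$.

### 3.1 Optimality Conditions

Let $\mathcal L=f-\langle\mu,G\rangle$. A *KKT triple* $(\theta,z,\mu)$ satisfies

$$
\nabla_z\mathcal L=0,\qquad y:=G(u)\in\mathcal K,\qquad \mu\in\mathcal K^*,\qquad\langle\mu,y\rangle=0.
$$

### 3.2 Assumptions

*Robinson's constraint qualification* (RCQ) holds at $u$ if

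$$
0\in\operatorname{int}\big(G(u)+\nabla_zG(u)\mathbb R^n-\mathcal K\big).
$$

It is weaker than nondegeneracy and permits nonunique multipliers. For convex problems it follows from Slater's condition with independent equality constraints.

The curvature of a general cone is measured by its second subderivative,

$$
\kappa(y,\mu;d)=\liminf_{\substack{t\downarrow0,\ d'\to d\\ y+td'\in\mathcal K}}\frac{2\langle\mu,d'\rangle}{t}\in[0,\infty].
$$

A KKT triple satisfies *SOSC* if

$$
w^T\nabla^2_{zz}\mathcal L\,w+\kappa(y,\mu;\nabla_zG\,w)>0\qquad\text{for all }w\ne0.
$$

For $C^2$-cone reducible cones, this is the SOSC used by dOPT (Mohammadi et al., 2021). It is automatic for strongly convex problems. We call a KKT triple *admissible* if it satisfies RCQ and SOSC.

### 3.3 Geometry of the Feasible Set

The feasible points, together with their inward normals, form the set

$$
\mathcal N=\{(u,\nabla G(u)^T\mu):G(u)\in\mathcal K,\ \mu\in\mathcal K^*,\ \langle\mu,G(u)\rangle=0\}.
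$$

For $\pi\in\mathcal N$, define

$$
\mathcal D(\pi)=\{\xi:\operatorname{dist}(\pi+t\xi,\mathcal N)=o(t)\text{ as }t\downarrow0\},\qquad
\Lambda(\pi)=\{\xi:\mathcal D(\pi)+\mathbb R\xi\subset\mathcal D(\pi)\}.
$$

Then $\Lambda(\pi)$ is a linear subspace contained in $\mathcal D(\pi)$. Set

$$
\mathsf T=\{a:(a,b)\in\Lambda(\pi)\text{ for some }b\},\qquad
\mathsf H(a,a')=\langle b,a'\rangle\quad\text{for }(a,b)\in\Lambda(\pi),\ a'\in\mathsf T. \tag{1}
$$

Under RCQ, $\mathsf H$ is a well-defined symmetric bilinear form on $\mathsf T$ (Lemma A.1). It records how the normal turns along $\mathsf T$. The construction uses no smoothness of $\mathcal K$.

## 4 First-Order Equivalent Reduction Almost Everywhere

Given a reference point $z^*$, let $S_\varepsilon(\theta)$ be the set of minimizers of (P1) restricted to $\|z-z^*\|\le\varepsilon$. The following theorem is proved in Appendix B.

> **Theorem 4.1.** There is a Lebesgue null set $N\subset\Theta$ such that every admissible triple $(\theta_0,z^*,\mu^*)$ with $\theta_0\notin N$ has the following properties.
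>
> **(a) Differentiability.** There is a matrix $J$ such that, for each sufficiently small $\varepsilon>0$, the set $S_\varepsilon(\theta)$ is nonempty for $\theta$ near $\theta_0$ and
> $$
> \sup_{z\in S_\varepsilon(\theta)}\|z-z^*-J(\theta-\theta_0)\|=o(\|\theta-\theta_0\|).
> $$
>
> **(b) Reduction.** Let $u^*=(z^*,\theta_0)$, and take $\mathsf T,\mathsf H$ at $\pi=(u^*,\nabla G(u^*)^T\mu^*)$. For every $\eta\in\mathbb R^s$, the vector $J\eta$ is the unique solution of
> $$
> \min_w\ \tfrac12a^T\nabla^2f(u^*)a-\tfrac12\mathsf H(a,a)\quad\text{s.t.}\quad a=(w,\eta)\in\mathsf T. \tag{P2}
> $$

**Remarks.**

(*i*) For convex problems, $S_\varepsilon(\theta)$ is the full solution set when $\theta$ is near $\theta_0$. Thus every strongly convex conic layer satisfying Slater's condition is differentiable almost everywhere.

(*ii*) The null set lies in the given parameter space. The theorem applies to a one-parameter family in which every problem is degenerate.

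(*iii*) The pair $(\mathsf T,\mathsf H)$ depends on the objective only through the point $\pi$. As in dOPT, the reduction is independent of how the solution was found.

## 5 Explicit Reductions for NLP, QP, SOCP, and SDP

Call $\mathcal K$ *stratified* if it is a countable disjoint union of embedded $C^2$ manifolds, called strata. Every semialgebraic cone is stratified, as are the exponential and power cones (van den Dries & Miller, 1996).

At a KKT triple, write the stratum containing $y^*$ locally as $\Xi^{-1}(0)$, where $\Xi$ is a $C^2$ submersion. Since $y^*$ minimizes $\langle\mu^*,\cdot\rangle$ on this stratum, $\mu^*=D\Xi(y^*)^T\lambda$ for a unique $\lambda$. Put

$$
C^*=D\Xi(y^*),\qquad H^*=\sum_i\lambda_i\nabla^2\Xi_i(y^*),\qquad A=C^*\nabla_zG,
$$

$$
Q=\nabla^2_{zz}\mathcal L-\nabla_zG^TH^*\nabla_zG,\qquad
\rho=\nabla^2_{z\theta}\mathcal L-\nabla_zG^TH^*\nabla_\theta G.
$$

The dOPT system of Yang et al. (2026), with the tangent space of the stratum in place of the critical cone, is

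$$
\begin{bmatrix}Q&-A^T\\-A&0\end{bmatrix}
\begin{bmatrix}w\\ \nu\end{bmatrix}
=\begin{bmatrix}-\rho\\ C^*\nabla_\theta G\end{bmatrix}\eta. \tag{2}
$$

Its matrix is singular whenever $A$ has dependent rows.

> **Theorem 5.1.** Let $\mathcal K$ be stratified.
>
> **(a)** The null set in Theorem 4.1 can be chosen so that, at every admissible triple with $\theta_0\notin N$, system (2) is consistent for every $\eta$. Every solution, and hence every least-squares solution, has $w=J\eta$.
>
> **(b)** Let $(\theta(t),z(t),\mu(t))$ be any family of admissible triples indexed by an interval. At all but countably many times at which $\theta$ and $z$ are differentiable, (2) is consistent for $\eta=\dot\theta(t)$, and every solution has $w=\dot z(t)$.

Part (b) is a chain rule that holds even for curves lying inside the exceptional set. The multiplier $\mu(t)$ need not be continuous.

For the standard cones, the matrices are as follows. Products are treated blockwise, and blocks with $y^*$ in the interior contribute nothing.

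| Cone and location | Constraint $C^*d=0$ | Curvature $d^TH^*d$ |
|---|---|---|
| Orthant (NLP, QP) | $d_j=0$ whenever $y_j^*=0$ | $0$ |
| Second-order cone, nonzero boundary point | $\nabla\phi(y^*)^Td=0$ | $-s^*d^T\nabla^2\phi(y^*)d$ |
| Second-order cone apex, or $\{0\}$ | $d=0$ | $0$ |
| Semidefinite cone | $U_0^TdU_0=0$ | $-2\langle\mu^*,d\,y^{*\dagger}d\rangle$ |

Here $\phi(x,t)=\|x\|-t$, $s^*$ is the last coordinate of $\mu^*$, and the columns of $U_0$ are an orthonormal basis of $\ker y^*$. These are the formulas of Yang et al., with activity determined by the primal point alone. Dependent constraints and active constraints with zero multipliers are all retained. Appendix C gives the proofs.

## 6 Sharpness

The assumptions of Theorem 4.1 cannot be replaced by their natural weaker versions. Proofs for this section are in Appendix D.

> **Theorem 6.1.**
>
> **(a)** There is a linear conic program, depending affinely on $\theta\in\mathbb R$, that satisfies Slater's condition and has a unique solution with uniform quadratic growth for every $\theta$, but whose solution map is nowhere differentiable.
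>
> **(b)** There is a strongly convex QP with $C^\infty$ data that has a KKT triple satisfying SOSC for every $\theta$, but whose solution map is discontinuous on a set of positive measure.

For strongly convex layers, the inequality behind Theorem 4.1 is a complete description.

> **Theorem 6.2.** For a map $\zeta$ defined near $\theta_0\in\mathbb R^s$, the following are equivalent.
>
> 1. Near $\theta_0$, $\zeta$ is a block of coordinates of the solution of a strongly convex problem (P1) satisfying RCQ.
> 2. There are a convex function $W$ and vectors $q(\theta)$ such that, for $\theta,\theta'$ near $\theta_0$,
> $$
> \|\zeta(\theta')-\zeta(\theta)\|^2\le W(\theta')-W(\theta)-\langle q(\theta),\theta'-\theta\rangle. \tag{3}
> $$
>
> Such maps belong to the Sobolev space $W^{1,2}$ near $\theta_0$. For $s=1$, every $W^{1,2}$ map occurs.

Every Lipschitz map satisfies (3) with a quadratic $W$. In one parameter, the derivative of a layer can also be unbounded on every interval. Nevertheless, the Sobolev property shows that the pointwise derivative is the distributional derivative. Averaging $J$ against a smooth, compactly supported noise density therefore gives the exact derivative of the averaged layer, with finite variance.

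## 7 Conclusion

Nondegeneracy, strict complementarity, cone reducibility, and convexity of the problem are unnecessary for differentiation by geometric reduction at almost every parameter. RCQ and SOSC suffice, and the explicit dOPT system remains valid for all stratified cones.

Two limitations remain. For a cone without a stratification, (1) defines the reduction but does not give an algorithm for evaluating it. The results also concern exact solutions, and we do not bound the accuracy needed to identify a stratum numerically.

## Appendix A: Preliminaries

We use Rademacher's theorem and three other standard facts. The constant $c$ may change from line to line.

**Density.** For any set $E\subset\mathbb R^s$, almost every $\theta_0\in E$ satisfies $\operatorname{dist}(\theta,E)=o(\|\theta-\theta_0\|)$. This follows from Lebesgue's density theorem applied to $\overline E$, so $E$ need not be measurable. We call such points *density points*.

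**Alexandrov's theorem** (Rockafellar & Wets, 1998, Theorem 13.51). At almost every point, a finite convex function has a second-order Taylor expansion, and its gradient is differentiable relative to the set where it exists.

**Robinson's stability theorem** (Bonnans & Shapiro, 2000, Theorem 2.87). If RCQ holds at $u^*$, then for $(z,\theta)$ near $u^*$,

$$
\operatorname{dist}\big(z,\{z':G(z',\theta)\in\mathcal K\}\big)\le c\operatorname{dist}(G(z,\theta),\mathcal K). \tag{4}
$$

RCQ also implies that, for feasible $u$ near $u^*$,

$$
\|\mu\|\le c\|\nabla_zG(u)^T\mu\|\qquad\text{whenever }\mu\in\mathcal K^*,\ \langle\mu,G(u)\rangle=0. \tag{5}
$$

Otherwise, normalizing and passing to a limit gives a unit $\mu\in\mathcal K^*$ orthogonal to $G(u^*)$ and to the range of $\nabla_zG(u^*)$. This contradicts RCQ.

**Lemma A.1.** *Let $\pi=(u^*,v^*)\in\mathcal N$, with RCQ at $u^*$. For each $\xi\in\Lambda(\pi)$, choose points $(u_t^\xi,v_t^\xi)=\pi+t\xi+o(t)$ in $\mathcal N$, taking $\pi$ itself when $\xi=0$. Then, for $\xi=(a,b)$ and $\xi'=(a',b')$ in $\Lambda(\pi)$,*

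$$
\langle v^*,u_t^{\xi'}-u_t^\xi\rangle=-\tfrac{t^2}{2}\langle b+b',a'-a\rangle+o(t^2). \tag{6}
$$

*Consequently $\langle b,a'\rangle=\langle b',a\rangle$, so $\mathsf H$ is well defined and symmetric.*

*Proof.* Take $(u,v),(u',v')\in\mathcal N$ near $\pi$, and write $v=\nabla G(u)^T\mu$. By (5), $\mu$ is bounded, so

$$
0\le\langle\mu,G(u')-G(u)\rangle\le\langle v,u'-u\rangle+c\|u'-u\|^2.
$$

Combining this with the same inequality for the exchanged points gives

$$
|\langle v,u'-u\rangle|\le c\|u'-u\|^2+\|v'-v\|\,\|u'-u\|. \tag{7}
$$

Divide $[\xi,\xi']$ into $M$ equal parts with endpoints $\xi_i=(a_i,b_i)$, and let $(u_i,v_i)$ be the corresponding chosen points. For fixed $M$,

$$
u_{i+1}-u_i=\tfrac tM(a'-a)+o(t),\qquad v_i-v^*=tb_i+o(t).
$$

Hence (7) yields

$$
\langle v^*,u_{i+1}-u_i\rangle=-\tfrac{t^2}{M}\langle b_i,a'-a\rangle+O(t^2/M^2)+o(t^2),
$$

with the $O$-constant independent of $M$. Sum over $i$, divide by $t^2$, let $t\downarrow0$, and then let $M\to\infty$. This proves (6). Adding (6) around the triangle $0,\xi,\xi'$ gives $\langle b,a'\rangle-\langle b',a\rangle=0$. ∎

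**Lemma A.2.** *Let $\pi:E\to\mathcal N$ be any map, where $E\subset\mathbb R^s$. At almost every $\theta_0\in E$ where $\pi$ is differentiable relative to $E$, the range of $D\pi(\theta_0)$ lies in $\Lambda(\pi(\theta_0))$.*

*Proof.* For a rational vector $\xi'$ and positive rationals $\epsilon,\delta$, let

$$
E(\xi',\epsilon,\delta)=\{\theta\in E:\operatorname{dist}(\pi(\theta)+t\xi',\mathcal N)\le2\epsilon t\ \text{ for }0<t<\delta\}.
$$

After discarding a null set, $\theta_0$ is a density point of each of these sets that contains it.

Fix $\xi\in\mathcal D(\pi(\theta_0))$, $\eta\in\mathbb R^s$, and a rational $\epsilon>0$. Choose a rational $\xi'$ with $\|\xi'-\xi\|<\epsilon$. Then $\theta_0\in E(\xi',\epsilon,\delta)$ for some $\delta$, so this set contains points $\theta_t=\theta_0+t\eta+o(t)$. Since $\pi(\theta_t)=\pi(\theta_0)+tD\pi(\theta_0)\eta+o(t)$,

$$
\limsup_{t\downarrow0}\frac1t\operatorname{dist}\big(\pi(\theta_0)+t(\xi+D\pi(\theta_0)\eta),\mathcal N\big)\le3\epsilon.
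$$

Thus $\xi+D\pi(\theta_0)\eta\in\mathcal D(\pi(\theta_0))$ for all such $\xi$ and $\eta$, which is the claim. ∎

## Appendix B: Proof of Theorem 4.1

**Step 1: Joint growth.** Fix an admissible triple $(\theta,z,\mu)$ and let $p=\nabla_\theta\mathcal L$. We claim that, for every sufficiently large integer $k$, all feasible $u'$ with $\|u'-u\|\le1/k$ satisfy

$$
f(u')\ge f(u)+\langle p,\theta'-\theta\rangle+\tfrac1k\|z'-z\|^2-k\|\theta'-\theta\|^2. \tag{8}
$$

Taylor expansion of $\mathcal L$ gives

$$
f(u')-f(u)-\langle p,\theta'-\theta\rangle
=\tfrac12(u'-u)^T\nabla^2\mathcal L\,(u'-u)+\langle\mu,G(u')\rangle+o(\|u'-u\|^2). \tag{9}
$$

Suppose (8) fails at points $u_k$ along a sequence $k\to\infty$, and put $t_k=\|u_k-u\|>0$. The right side of (9) is at least $-ct_k^2$, so $k\|\theta_k-\theta\|^2\le ct_k^2$. Along a subsequence, therefore, $(u_k-u)/t_k\to(w,0)$ with $\|w\|=1$, and $(G(u_k)-y)/t_k\to\nabla_zG\,w$. Dividing (9) by $t_k^2/2$ gives

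$$
w^T\nabla^2_{zz}\mathcal L\,w+\kappa(y,\mu;\nabla_zG\,w)\le0,
$$

contrary to SOSC.

**Step 2: A convex potential.** Fix $k$ and a product $O=O_z\times O_\theta$ of rational open balls, with diameter less than $1/k$ and $\overline{O_\theta}\subset\Theta$. Consider the admissible triples with $u\in O$ and $\|p\|\le k$ that satisfy (8) for this $k$. Countably many such classes cover all admissible triples, so it suffices to treat one class.

Let $E$ be its set of parameters. Applying (8) in both directions at a common parameter shows that each $\theta\in E$ has a single primal point $\zeta(\theta)$ in the class. Define

$$
W(\theta')=\sup\big\{f(u)+\langle p,\theta'-\theta\rangle-k\|\theta'-\theta\|^2+k\|\theta'\|^2\big\},
$$

with the supremum taken over the class. The functions inside are affine in $\theta'$ with bounded coefficients. Hence $W$ is finite and convex.

By (8), every triple in the class satisfies

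$$
W(\theta)=f(\zeta(\theta),\theta)+k\|\theta\|^2,\qquad p+2k\theta\in\partial W(\theta).
$$

For $\theta,\theta'\in E$, inequality (8) now reads

$$
\tfrac1k\|\zeta(\theta')-\zeta(\theta)\|^2\le W(\theta')-W(\theta)-\langle p+2k\theta,\theta'-\theta\rangle. \tag{10}
$$

**Step 3: A pointwise Lipschitz bound.** Let $\theta_0\in E$ be a density point at which Alexandrov's theorem applies to $W$. Write $z^*=\zeta(\theta_0)$, $u^*=(z^*,\theta_0)$, and $p_0=\nabla W(\theta_0)-2k\theta_0$. By (10) and the expansion of $W$, all $\theta\in E$ near $\theta_0$ satisfy

$$
\|\zeta(\theta)-z^*\|\le c\|\theta-\theta_0\|,\qquad
f(\zeta(\theta),\theta)\le f(u^*)+\langle p_0,\theta-\theta_0\rangle+c\|\theta-\theta_0\|^2. \tag{11}
$$

We extend these bounds to parameters outside $E$. Fix a simplex with vertices $e_1,\dots,e_{s+1}$ whose interior contains the closed unit ball. Given any $\theta$ with $t=\|\theta-\theta_0\|$ small, density provides points $\theta_i=\theta_0+te_i+o(t)$ in $E$. Then $\theta=\sum_i\alpha_i\theta_i$ for some convex weights $\alpha_i$.

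Put $u_i=(\zeta(\theta_i),\theta_i)$ and $\bar u=\sum_i\alpha_iu_i$. By (11), all these points lie within $ct$ of $u^*$. Taylor expansion and convexity of $\mathcal K$ give

$$
\operatorname{dist}(G(\bar u),\mathcal K)\le ct^2,\qquad
f(\bar u)\le f(u^*)+\langle p_0,\theta-\theta_0\rangle+ct^2.
$$

By (4), some feasible $(\tilde z,\theta)$ lies within $ct^2$ of $\bar u$. It satisfies the same objective bound with a larger $c$, and $\tilde z\in O_z$ for small $t$.

Let $S(\theta)$ be the set of minimizers of (P1) over $\overline{O_z}$. It is nonempty by compactness. Each $z\in S(\theta)$ has $f(z,\theta)\le f(\tilde z,\theta)$, so (8) at $u^*$ gives

$$
\|z-z^*\|\le c\|\theta-\theta_0\|. \tag{12}
$$

In particular, for small fixed $\varepsilon$, we have $S(\theta)=S_\varepsilon(\theta)$ for $\theta$ near $\theta_0$.

**Step 4: Differentiability.** Let $E_j$ consist of those $\theta\in E$ for which

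$$
\emptyset\ne S(\theta')\subset\overline B\big(\zeta(\theta),j\|\theta'-\theta\|\big)\qquad\text{whenever }\|\theta'-\theta\|<1/j.
$$

By (12), the sets $E_j$ cover almost all of $E$. Split each into countably many pieces $F$ of diameter less than $1/j$. By (8), $S(\theta)=\{\zeta(\theta)\}$ for $\theta\in E$, so $\zeta$ is $j$-Lipschitz on $F$. Extend $\zeta|_F$ to a Lipschitz map on $\mathbb R^s$.

Almost every $\theta_0\in F$ is a density point of $F$ at which this extension has a derivative $J$. For $\theta\to\theta_0$, choose $\hat\theta\in F$ with $\|\hat\theta-\theta\|=o(\|\theta-\theta_0\|)$. Uniformly over $z\in S(\theta)$,

$$
z=\zeta(\hat\theta)+o(\|\theta-\theta_0\|)=z^*+J(\theta-\theta_0)+o(\|\theta-\theta_0\|).
$$

This proves (a).

**Step 5: Stationarity in the reduced problem.** Remove from $E$ the null set where $W$ is not differentiable. On the remainder, set

$$
u(\theta)=(\zeta(\theta),\theta),\qquad p(\theta)=\nabla W(\theta)-2k\theta,\qquad
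v(\theta)=\nabla f(u(\theta))-(0,p(\theta)).
$$

For every triple in the class over such a $\theta$, we have $v(\theta)=\nabla G^T\mu$. Thus $\pi=(u,v)$ takes values in $\mathcal N$. By Step 4 and Alexandrov's theorem, $\pi$ is differentiable relative to its domain almost everywhere.

Lemma A.2 shows that, at almost every $\theta_0$ and for every $\eta$, the pair

$$
a=(J\eta,\eta),\qquad b=\nabla^2f(u^*)a-(0,Dp(\theta_0)\eta)
$$

belongs to $\Lambda(\pi(\theta_0))$. Hence $J\eta$ is feasible for (P2). Moreover, every $a'=(w,0)\in\mathsf T$ satisfies

$$
a'^T\nabla^2f(u^*)a-\mathsf H(a,a')=\langle(0,Dp(\theta_0)\eta),(w,0)\rangle=0.
$$

So $J\eta$ is stationary for (P2).

**Step 6: Uniqueness.** Let $a'=(w,0)\in\mathsf T$. Choose $\xi'=(a',b')\in\Lambda(\pi(\theta_0))$ and points $u_t=(z_t,\theta_t)=u_t^{\xi'}$ as in Lemma A.1. Since $\nabla f(u^*)=v(\theta_0)+(0,p_0)$, equation (6) with $\xi=0$ gives

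$$
f(u_t)-f(u^*)-\langle p_0,\theta_t-\theta_0\rangle
=\tfrac{t^2}{2}\big(a'^T\nabla^2f(u^*)a'-\mathsf H(a',a')\big)+o(t^2).
$$

Here $\theta_t-\theta_0=o(t)$, so (8) bounds the left side below by $t^2\|w\|^2/k+o(t^2)$. The objective of (P2) is therefore strongly convex on its feasible set, and $J\eta$ is its unique minimizer.

Taking $N$ to be the union of the countably many discarded null sets completes the proof. ∎

## Appendix C: Details for the Explicit Reductions

The *type* of a KKT triple is the pair consisting of the stratum containing $G(u)$ and the rank of $A$. This rank does not depend on the choice of $\Xi$. There are countably many types.

**Lemma C.1.** *Let $u_i\to u^*$ come from KKT triples of the same type as a KKT triple at $u^*$. Suppose $(u_i-u^*)/t_i\to(w,\eta)$ for nonzero $t_i\to0$. Then $(w,\nu)$ solves (2) for some $\nu$.*

*Proof.* Put $g=\Xi\circ G$ and $\ell=f-\langle\lambda,g\rangle$, with $\lambda$ fixed at its reference value. At $u^*$,

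$$
\nabla_z\ell=0,\qquad\nabla^2_{zz}\ell=Q,\qquad\nabla^2_{z\theta}\ell=\rho.
$$

For large $i$, we have $g(u_i)=0=g(u^*)$. Hence $Aw+C^*\nabla_\theta G\,\eta=0$, which is the second row of (2).

Let $A_i=\nabla_zg(u_i)$. Since $A_i\to A$ with constant rank, every $d\in\ker A$ is a limit of vectors $d_i\in\ker A_i$. The multiplier at $u_i$ is normal to the stratum, so $\nabla_zf(u_i)\in\operatorname{range}A_i^T$. The same then holds for $\nabla_z\ell(u_i)$, and

$$
0=\langle\nabla_z\ell(u_i)/t_i,d_i\rangle\longrightarrow\langle Qw+\rho\eta,d\rangle.
$$

Thus $Qw+\rho\eta\in\operatorname{range}A^T$, which is the first row. ∎

**Proof of Theorem 5.1.** We first show that SOSC makes $Q$ positive definite on $\ker A$. For nonzero $w\in\ker A$, the vector $d=\nabla_zG\,w$ is tangent to the stratum. Take a $C^2$ curve $y(t)$ in the stratum with $y(0)=y^*$ and $y'(0)=d$. Differentiating $\Xi(y(t))=0$ twice gives

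$$
\kappa(y^*,\mu^*;d)\le\langle\mu^*,y''(0)\rangle=-d^TH^*d.
$$

Hence $w^TQw>0$. The difference of two solutions of (2) satisfies $Aw=0$ and $w^TQw=0$, so all solutions have the same primal part.

For (a), partition each set $E$ from Appendix B by type. Almost every $\theta_0\in E$ is a density point of its part. For any $\eta$, that part contains points $\theta_i=\theta_0+t_i\eta+o(t_i)$. By Theorem 4.1(a), $(\zeta(\theta_i)-z^*)/t_i\to J\eta$. Apply Lemma C.1.

For (b), partition the interval by type. Each part has only countably many isolated points. At any other time where $\theta$ and $z$ are differentiable, apply Lemma C.1 along times in the same part. ∎

**The table.** For the orthant, take $\Xi$ to select the zero coordinates of $y^*$. For the apex and for $\{0\}$, take $\Xi(y)=y$. At a nonzero boundary point of the second-order cone, take $\Xi=\phi$, which gives $\lambda=-s^*$.

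For the semidefinite cone, stratify by rank. In a basis where $y^*=\operatorname{diag}(0,Y)$ with $Y\succ0$, use the Schur complement

$$
\Xi(y^*+d)=d_{00}-d_{01}(Y+d_{11})^{-1}d_{10}.
$$

Its first derivative is $d_{00}$, and its second is $-2d_{01}Y^{-1}d_{10}$. Complementarity places $\mu^*$ in the $00$ block, which gives the stated curvature.

## Appendix D: Proofs of Sharpness

**Proof of Theorem 6.1.** (a) The function $\zeta(\theta)=\sum_{j\ge0}2^{-j}\cos(2^j\theta)$ has no finite derivative at any point (Hardy, 1916). Let $X$ be a finitely supported random variable with mean $\theta$ and variance $\sigma^2$. Estimating each term by Taylor's theorem or by its size gives

$$
|\mathbb E\zeta(X)-\zeta(\theta)|\le\sum_{j\ge0}\min\{2^{j-1}\sigma^2,2^{1-j}\}\le4\sigma.
$$

Let $D$ be the closed convex hull of $\{(z,r,\theta):r\ge16\theta^2+(z-\zeta(\theta))^2\}$. For a convex combination $(z,r,\theta)$ of these points, let $X$ record their parameters and weights. Jensen's inequality gives

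$$
r\ge16\theta^2+16\sigma^2+(z-\mathbb E\zeta(X))^2\ge16\theta^2+\tfrac12(z-\zeta(\theta))^2.
$$

The resulting bound on $r$ persists on $D$ by continuity.

Let $\mathcal K$ be the closed cone generated by $D\times\{1\}$, and minimize $r$ subject to $(z,r,\theta,1)\in\mathcal K$. The unique solution is $(\zeta(\theta),16\theta^2)$, and increasing $r$ by one gives a Slater point. Every feasible displacement from the solution with $\Delta r\le1$ satisfies $\Delta r\ge\frac13(\Delta z^2+\Delta r^2)$. This is uniform quadratic growth.

(b) Let $a\ge0$ be a smooth function vanishing exactly on a Cantor set of positive measure. Minimize $(z-1)^2$ subject to $a(\theta)z\le0$. A multiplier exists for every $\theta$, and SOSC holds by strong convexity. The solution is $1$ on the Cantor set and $0$ elsewhere, so it is discontinuous at every point of that set. ∎

**Proof of Theorem 6.2.** *(1) implies (2).* Let $z(\theta)$ be the solution, $V(\theta)$ the optimal value, and $\alpha$ a local modulus of strong convexity. By (4), $\limsup_{\theta\to\theta_0}V(\theta)\le V(\theta_0)$. Strong convexity then bounds nearby solutions, and uniqueness gives $z(\theta)\to z(\theta_0)$. RCQ provides multipliers, which are locally bounded by (5).

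Take a multiplier $\mu$ at $\theta$, and put $p=\nabla_\theta\mathcal L$, $\Delta\theta=\theta'-\theta$, and $\Delta z=z(\theta')-z(\theta)$. Then

$$
\begin{aligned}
V(\theta')&\ge\mathcal L(z(\theta'),\theta',\mu)\\
&\ge\mathcal L(z(\theta'),\theta,\mu)+\langle p,\Delta\theta\rangle-c\|\Delta\theta\|(\|\Delta\theta\|+\|\Delta z\|)\\
&\ge V(\theta)+\langle p,\Delta\theta\rangle+\tfrac\alpha4\|\Delta z\|^2-c'\|\Delta\theta\|^2.
\end{aligned}
$$

This is (3) with $W=\frac4\alpha(V+c'\|\theta\|^2)$. The function $W$ is convex because it has a supporting affine function at each point.

*(2) implies (1).* On a small closed ball $B$ around $\theta_0$, $W$ is Lipschitz and $q,\zeta$ are bounded. For a large constant $R$, put

$$
\widetilde W=R+2W+\|\theta\|^2,\qquad\tilde q=2q+2\theta,\qquad
\tau=(\widetilde W-\|\zeta\|^2)^{1/2},\qquad x=(\zeta,\tau).
$$

For $R$ large enough, $\tau\ge1$ and $|\Delta\tau|^2\le\|\Delta\zeta\|^2+\|\Delta\theta\|^2$ on $B$. Thus (3) holds for $(x,\widetilde W,\tilde q)$. Since $\|x\|^2=\widetilde W$, it rearranges to

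$$
2\langle x(\theta),x(\theta')-x(\theta)\rangle\ge\langle\tilde q(\theta),\theta'-\theta\rangle. \tag{13}
$$

Define the closed convex cone

$$
\mathcal K=\{(x',\theta',r):2\langle x(\theta),x'-rx(\theta)\rangle\ge\langle\tilde q(\theta),\theta'-r\theta\rangle\ \text{ for all }\theta\in B\},
$$

and minimize $\|x'\|^2$ subject to $(x',\theta',1)\in\mathcal K$. For $\theta'\in B$, the point $x(\theta')$ is feasible by (13). The constraint indexed by $\theta=\theta'$ shows that it has minimum norm. Increasing its last coordinate by one gives slack at least $2$ in every constraint. The constraint coefficients are bounded, so Slater's condition holds.

*Sobolev regularity.* Adding (3) in both directions gives $\|\Delta\zeta\|^2\le\langle\Delta q,\Delta\theta\rangle$. Every partition of a segment in $B$ therefore satisfies

$$
\sum\frac{\|\Delta\zeta\|^2}{\|\Delta\theta\|}\le2\sup_B\|q\|.
$$

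By the Riesz criterion, $\zeta$ is absolutely continuous on each segment, with derivative uniformly bounded in $L^2$. Fubini's theorem gives $\zeta\in W^{1,2}$.

Conversely, let $s=1$ and $\zeta\in W^{1,2}$. Let $m$ be the uncentered Hardy–Littlewood maximal function of $\|\zeta'\|$, extended by zero. Then $m\in L^2$, so we can choose a convex $W$ with $W''=2m^2$ and $W'$ absolutely continuous. Between $\theta$ and $\theta'$, we have $m\ge\|\zeta(\theta')-\zeta(\theta)\|/|\theta'-\theta|$. Taylor's formula with integral remainder gives (3) with $q=W'$. ∎
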